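# Robust Linear Classification on Separated Data of Bounded Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Jha and Chaudhuri showed that learning a linear classifier robust to $\ell_p$ perturbations of radius $r$ can cost expected loss $\Omega(d/n)$ on separated data, and that a robust margin $\gamma$ replaces $d$ by a quantity quadratic in $1/\gamma$. For $p>2$, their hard distributions have a Euclidean diameter that grows with $d$. We ask what happens when the diameter is at most $R$. We determine the minimax expected robust loss, up to factors depending only on $p$, for every $p\in[1,\infty]$, every $d$ and $n$, and all $r,\gamma\le R/8$. Against $\ell_\infty$ perturbations, the loss is $O(R^2/(r^2n))$ in every dimension, with no robust margin at all. Against $\ell_p$ perturbations with $2<p<\infty$, a margin is necessary in high dimension, but its price is $\gamma^{-2/p}$. For $p<2$ the price $\gamma^{-2}$ is unavoidable.

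## 1 Introduction

A distribution is linearly $r$-separable if some halfspace labels every example correctly even after an $\ell_p$ perturbation of size $r$. Bhattacharjee, Jha and Chaudhuri (2021), henceforth BJC, gave two bounds for learning such distributions from $n$ samples in $\mathbb R^d$. The expected robust loss can be $\Omega(d/n)$, even when standard learning is easy. On the other hand, if the perturbed classes have Euclidean margin $\gamma$, a perceptron variant has loss quadratic in $1/\gamma$. These bounds suggest that a robust learner must pay either for the dimension or for the margin.

Their model uses two norms: perturbations are measured in $\ell_p$, while margins and diameters are measured in $\ell_2$. This matters for the lower bound, whose construction has Euclidean diameter of order $r\,d^{1/2-1/p}$. For $p>2$, the data therefore spreads out as the dimension grows. Is the difficulty caused by the dimension, or by this spreading?

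We answer this by finding the minimax loss for data of diameter at most $R$. It is of order $\min\{1,N_p/n\}$ for an explicit quantity $N_p(d,R,r,\gamma)$. When $R/r$ is fixed and the dimension is unrestricted, the answer is as follows.

| Perturbation | $1\le p<2$ | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|---|
| Order of $N_p$ as $\gamma\to0$ | $(R/\gamma)^2$ | $(R/\gamma)^{2/p}$ | $1$ |

For $\ell_\infty$, the spreading is the whole cause. The classifier of maximum robust margin is determined by $O(R^2/r^2)$ examples, however small its margin and however large $d$. As a consequence, even without separability, one can compete with the best robust halfspace at the same radius using a dimension-free sample.

For $2<p<\infty$, the same classifier attains the exponent $2/p$. The proof splits the coordinates in two. We control the large coordinates of the weight vector by a rank argument, and the small ones by the curvature of the dual norm, which the bound on the diameter forces to be large.

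### 1.1 Related Work

Cullina, Bhagoji and Mittal (2018) showed that the adversarial VC dimension of halfspaces is $d+1$. Bounds based on VC dimension, including those of Montasser, Hanneke and Srebro (2019) and Hanneke and Shaeiri (2026), therefore grow with $d$ here. For $p>2$ and Euclidean-bounded weights, so does the adversarial Rademacher complexity (Yin, Ramchandran and Bartlett, 2019; Awasthi, Frank and Mohri, 2020).

Other guarantees avoid a polynomial dependence on $d$ by leaving slack between the radius the data allows and the radius the learner achieves (Charles et al., 2019; Diakonikolas, Kane and Manurangsi, 2019; Montasser et al., 2020). Our $\ell_\infty$ result needs no slack.

The closest earlier result concerns $p=2$, where robustness is ordinary margin. Coresets for margin maximization (Har-Peled, Roth and Zimak, 2007; Gärtner and Jaggi, 2009) have size linear in $1/\gamma$. Through sample compression, they give our upper bound for $p=2$ up to a logarithm. We include that case for completeness; our contribution concerns $p\ne2$.

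Robust versions of the SVM are well known (Xu, Caramanis and Mannor, 2009; Salehi and Hassibi, 2020). Bounding leave-one-out errors by dual weights is classical (Vapnik, 1998), and Hanneke and Kontorovich (2021) obtain optimal standard margin bounds from stable compression. We credit other tools where they are used.

## 2 Preliminaries

Let $p\in[1,\infty]$ and $1/p+1/q=1$, and let $B_p(x,r)$ be the closed $\ell_p$ ball. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $p$.

### 2.1 Robust Loss and Linear Classifiers

A classifier $f$ is **astute** at $(x,y)$ if it equals $y$ on all of $B_p(x,r)$. Its **robust loss** $\mathcal L_r(f,\mathcal D)$ is the probability that it is not astute at $(x,y)\sim\mathcal D$.

The linear classifier $f_{w,b}$ predicts $+1$ exactly when $\langle w,x\rangle\ge b$. Its **score** at $(x,y)$ is
$$m(w,b;x,y)=\min_{z\in B_p(x,r)}y(\langle w,z\rangle-b)=y(\langle w,x\rangle-b)-r\|w\|_q .$$
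A positive score implies astuteness. The score is concave and positively homogeneous in $(w,b)$. We write $m_j(w,b)$ for the score at the $j$th example of a sample.

### 2.2 Separated Data of Bounded Diameter

**Definition 1** (BJC). $\mathcal D$ is **linearly $r$-separable** if some linear classifier has robust loss $0$. It has **robust margin** at least $\gamma>0$ if some $(w,b)$ with $\|w\|_2=1$ has score at least $\gamma$ almost surely.

**Definition 2.** Let $\mathcal G$ be the family of linearly $r$-separable distributions on $\mathbb R^d\times\{\pm1\}$ whose instances have $\ell_2$ diameter at most $R$ and whose robust margin is at least $\gamma$. For $\gamma=0$ the last condition is dropped. The **minimax loss** is
$$\mathcal L_n^*=\inf_A\ \sup_{\mathcal D\in\mathcal G}\ \mathbb E_{S\sim\mathcal D^n}\,\mathcal L_r(A_S,\mathcal D).$$
The learner $A$ may be randomized, and its output $A_S$ need not be linear.

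**Definition 3.** The **effective dimension** is $N_p=\min\{d,\ R^2/\gamma^2,\ K_p\}$, where
$$K_p=\begin{cases} d^{2/p-1}\,(R/r)^{2/q}\,(R/\gamma)^{2/p}, & 1\le p\le2,\\[4pt] \min\left\{(R/r)^2(R/\gamma)^{2/p},\ \left(\dfrac{W^{q-1}R^2}{r\gamma}\right)^{2/(4-q)}\right\}, & 2<p<\infty,\\[8pt] (R/r)^2, & p=\infty,\end{cases}$$
and $W=\min\{d^{1/2-1/p},R/r\}$. Terms containing $\gamma$ are infinite when $\gamma=0$.

Throughout, we assume $0<r\le R/8$ and $0\le\gamma\le R/8$. For $p\ge2$ this costs only a constant factor in the range, since the presence of both labels forces $r+\gamma\le R/2$. For $p<2$, radii larger than $R$ are possible, and we do not treat them.

## 3 Lower Bounds

Our main result is a lower bound that is attained for every choice of the parameters.

**Theorem 4.** *For all $p\in[1,\infty]$ and $d,n\ge1$, the following hold.*

1. *Every learner has expected robust loss $\gtrsim\min\{1,N_p/n\}$ on some $\mathcal D\in\mathcal G$.*
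2. *Some learner that outputs linear classifiers has expected robust loss $\lesssim\min\{1,N_p/n\}$ on every $\mathcal D\in\mathcal G$.*

*Hence $\mathcal L^*_n\asymp\min\{1,N_p/n\}$.*

Part 1 is proved in Appendix A. Part 2 follows from Theorems 6, 7 and 8 below. Since $p+q\ge4$, we have $2/p\le2/(4-q)$, which gives the following consequence.

**Corollary 5.** *Fix $p$ and $R/r$, and let $\gamma>0$. For sufficiently small $\epsilon$, the number of samples needed to reach expected robust loss $\epsilon$ in all dimensions is $\Theta((R/\gamma)^2/\epsilon)$ if $p<2$, and $\Theta((R/\gamma)^{2/p}/\epsilon)$ if $2\le p\le\infty$.*

### 3.1 Comparison with BJC

**Without a margin.** When $\gamma=0$, we have $N_p=d$ for every finite $p$. The lower bound of BJC thus persists at bounded diameter, and holds against nonlinear outputs. In contrast, $N_\infty=\min\{d,R^2/r^2\}$. The diameter of order $r\sqrt d$ in their $\ell_\infty$ construction is therefore the smallest that could work.

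**With a margin.** The upper bound of BJC is the squared ratio of the diameter of the perturbed data to $\gamma$, divided by $n$. Combined with the VC bound, it gives at best $\min\{d,R^2/\gamma^2\}/n$. This rate is correct for all parameters precisely when $p\le3/2$. In that range,
$$K_p\ge\min\{d,R^2/\gamma^2\}^{3/p-1}\ge\min\{d,R^2/\gamma^2\}.$$
For larger $p$, take $r=R/8$ and $\gamma=R/\sqrt d$, so that both earlier terms equal $d$. Then $N_p\asymp d^{3/p-1}$ for $3/2<p\le2$, and $N_p\asymp d^{1/p}$ for $p\ge2$.

### 3.2 Intuition behind Theorem 4

Take $R=1$ and $r$ constant. Choose $k$ orthogonal sites and one perturbation $g$. At each site, place either a positive example displaced by $g$ or a negative example displaced by $-g$. Both can be pushed back to the site, so the learner must guess at every site it has not seen.

Start from a normal vector $w$ for which $g$ is the worst perturbation. To realize a labeling with margin $\gamma$, we tilt $w$ by about $\gamma$ along each site. After the tilt, $g$ is no longer the worst perturbation, and the adversary's gain must stay below $\gamma$.

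For $2<p<\infty$, this is where the diameter enters. Since $\|g\|_2\lesssim1$, the entries of $g$ on the tilted coordinates are at most about $k^{-1/2}$. The matching entries of $w$ are then about $k^{-(p-1)/2}$, where $|\cdot|^q$ has second derivative about $k^{p/2-1}$. The adversary gains about $k^{p/2}\gamma^2$, which permits $k\approx\gamma^{-2/p}$.

For $p=\infty$, tilting is free on coordinates where $|g_l|=r$, but there is room for only about $1/r^2$ of them.

## 4 Upper Bounds

For a sample $S$ containing both labels, define
$$\Gamma(S)=\max_{\|w\|_2\le1,\ b\in\mathbb R}\ \min_j\ m_j(w,b).$$
This is a convex program. If $S$ is linearly $r$-separable then $\Gamma(S)>0$, because the negative examples have positive scores and $b$ can be lowered slightly. Samples from $\mathcal D\in\mathcal G$ also satisfy $\Gamma(S)\ge\gamma$.

> **Algorithm 1: Max-Robust-Margin**
>
> 1. If $S$ contains only one label, return the constant classifier with that label.
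> 2. Otherwise, return $f_{w,b}$ for the pair $(w,b)$ attaining $\Gamma(S)$.

The algorithm needs neither $R$ nor $\gamma$.

**Theorem 6.** *Let $p=\infty$. Every linearly $r$-separable sample of diameter at most $R$ has a subsample of at most $18R^2/r^2+5$ examples on which Algorithm 1 gives the same output. For every $\mathcal D\in\mathcal G$, including when $\gamma=0$,*
$$\mathbb E\,\mathcal L_r(A_S,\mathcal D)\le\frac{18R^2/r^2+5}{n+1}.$$

Being astute on the sample is not enough for this bound. Take $R=1$, put half the mass on the negative point $-e_1/4$, and spread the rest evenly over the positive points $(e_1+e_i)/4$ with $i\ge2$. For small $\eta>0$, let
$$w=e_1-\eta\sum_{i\text{ unseen}}e_i,\qquad b=\tfrac14-r\|w\|_1 .$$
This classifier is astute on the sample and at no unseen positive point. Its loss is at least $1/4$ whenever $n\le(d-1)/2$.

**Theorem 7.** *For every $p$ and every $\mathcal D\in\mathcal G$, Algorithm 1 has expected robust loss at most $(2+\min\{d,2R^2/\gamma^2\})/(n+1)$. If $2<p<\infty$, its expected robust loss is $\lesssim N_p/n$.*

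For $1<p\le2$, we use the adversarial perceptron of BJC and restart it from the output of Algorithm 1 whenever the margin halves. Restarts of this kind are a standard way to exploit growth conditions in convex optimization (Nemirovskii and Nesterov, 1985). We state the algorithm for data scaled so that $R=1$.

> **Algorithm 2: Restarted-Adversarial-Perceptron**
>
> Process the first $t$ examples, where $t$ is uniform on $\{0,\dots,n\}$, and return the current classifier. Keep a list $P$ of mistakes. Predict $+1$ until the first mistake and $-1$ until the second. Then repeat the following.
>
> 1. **Restart.** Compute $\Gamma=\Gamma(P)$, its maximizer $(w,b)$, and dual weights $\alpha$ (Lemma 11). Set $c=\sum_j\alpha_jx_j$ and $\theta=(w,0)$. The current classifier is the sign of $\langle\theta,(x-c,1)\rangle$.
> 2. **Attack.** For each new $(x,y)$, find $z\in B_p(x,r)$ minimizing $y\langle\theta,(z-c,1)\rangle$. If the minimum is at most $0$, count a mistake and add $(x,y)$ to $P$.
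> 3. **Update.** After a mistake, restart if $\Gamma(P)<\Gamma/2$. Otherwise set $\theta\leftarrow\theta+\frac{\Gamma}{10}\,y\,(z-c,1)$ and continue with step 2.

**Theorem 8.** *If $1<p\le2$ and $\gamma>0$, Algorithm 2 has expected robust loss $\lesssim K_p/n$ on every $\mathcal D\in\mathcal G$.*

### 4.1 Generalization to Non-Separated Data

Since Theorem 6 needs no margin, it applies to any subsample on which some halfspace is astute. This lets us drop separability.

**Corollary 9.** *Let $p=\infty$, $n\ge2$, and let $\mathcal D$ be any distribution whose instances have $\ell_2$ diameter at most $R$. Run Algorithm 1 on a largest linearly $r$-separable subsample of $S\sim\mathcal D^n$. With probability at least $1-\delta$, the output $f$ satisfies*
$$\mathcal L_r(f,\mathcal D)\le\inf_{w,b}\mathcal L_r(f_{w,b},\mathcal D)+O\left(\sqrt{\frac{(R/r)^2\log n+\log(1/\delta)}{n}}\right).$$

The radius is the same on both sides. For finite $p$, no dimension-free statement of this kind is possible, by Theorem 4 with $\gamma=0$. We make no claim that the subsample can be found efficiently.

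## Appendix A: Proof of Theorem 4, Part 1

In all appendices we rescale so that $R=1$. We first reduce the lower bound to a geometric condition, and then meet that condition for each $p$.

### A.1 From tilts to hard distributions

The following lemma constructs a robustly shattered set in the sense of Montasser, Hanneke and Srebro (2019).

**Lemma 10.** *Let $\eta=16\gamma>0$ and $2\le k\le\eta^{-2}$. Suppose that $\|w\|_2\le1$, $\|g\|_p\le r$ and $\|g\|_2\le1/4$. Let $v_1,\dots,v_k$ be orthonormal and orthogonal to $w$, and put $w_\sigma=w+\eta\sum_i\sigma_iv_i$. If*
$$\Delta_\sigma:=r\|w_\sigma\|_q-\langle g,w_\sigma\rangle\le\eta/8\quad\text{for all }\sigma\in\{\pm1\}^k,$$
*then $\mathcal L^*_n\ge\frac1{16}\min\{1,k/n\}$.*

*Proof.* Let $\mathcal D_\sigma$ be supported on the examples $(v_i/4+\sigma_ig,\ \sigma_i)$. Give each example with $i\ge2$ mass $\pi=\min\{1/k,1/(2n)\}$, and give the rest to $i=1$.

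The instances have norm at most $1/2$, so the diameter is at most $1$. Every example has score $\eta/4-\Delta_\sigma\ge2\gamma$ under $(w_\sigma,0)$, and $\|w_\sigma\|_2\le\sqrt2$. Hence $\mathcal D_\sigma\in\mathcal G$.

Draw $\sigma$ uniformly. Each example $i\ge2$ is absent from the sample with probability at least $1/2$. Given its absence, the learner's label at $v_i/4$ is independent of $\sigma_i$, and so is wrong with probability $1/2$. This point is within $\ell_p$ distance $r$ of the example. The expected robust loss is therefore at least $(k-1)\pi/4$, which gives the claim. ∎

### A.2 Constructing the tilts

We may assume $\gamma>0$: the family $\mathcal G$ grows as $\gamma$ decreases, and $N_p$ takes its value at $0$ for all small enough $\gamma$. Let $k=\lfloor c_pN_p\rfloor$, where $c_p>0$ is sufficiently small. In particular, $k\le d/4$ and $k\eta^2\le1$.

If $k<2$, a lower bound of $\Omega(1/n)$ suffices. Put mass $1/(2n)$ on $e_1/2$, with a label chosen once at random, and split the rest between $(0,-1)$ and $(e_1,+1)$. The robust margin is $1/4-r\ge\gamma$, and the expected loss is at least $1/(8n)$. From now on, assume $k\ge2$.

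**Case 1: $1\le p\le2$.** Let $w=e_1$ and $g=re_1$. Among the other coordinates, choose $k$ disjoint blocks of size $h=\lfloor(d-1)/k\rfloor\ge d/(2k)$. Let $v_i$ be the normalized indicator of block $i$.

If $p=1$, then $\Delta_\sigma=0$. Otherwise,
$$\Delta_\sigma=r\left((1+k\eta^qh^{1-q/2})^{1/q}-1\right)\lesssim r\eta^qk^{q/2}d^{1-q/2}\asymp\eta\,(k/K_p)^{q/2}.$$
This is at most $\eta/8$ when $c_p$ is small.

**Case 2: $p=\infty$.** Let $w$ equal $(2k)^{-1/2}$ and $g$ equal $r$ on the first $2k$ coordinates, with both zero elsewhere. Let $v_i=(e_{2i-1}-e_{2i})/\sqrt2$. Since $k\le c_p/r^2$, we have $\|g\|_2\le1/4$. Since $k\eta^2\le1$, the entries of $w_\sigma$ are nonnegative, so $\Delta_\sigma=0$.

**Case 3: $2<p<\infty$.** Let $H\ge1$ be the largest integer with $H\le d/2$ and $rH^{1/2-1/p}\le1/8$. Define
$$t_0=\frac{H^{1/2-1/p}}{\sqrt2}\asymp W,\qquad \tau=\min\left\{\frac1{2\sqrt k},\ t_0\,(8r\sqrt{2k})^{1-p}\right\}.$$
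Let $w$ equal $\tau$ on the first $2k$ coordinates, $(2H)^{-1/2}$ on the next $H$, and zero elsewhere. Then $\|w\|_2\le1$ and $\|w\|_q\ge t_0$. Take $v_i$ as in Case 2, and set $g_l=r(w_l/\|w\|_q)^{q-1}$. Thus $\|g\|_p=r$, $\langle g,w\rangle=r\|w\|_q$, and $g\perp v_i$.

On the first block, $g$ has Euclidean norm at most $r\sqrt{2k}\,(\tau/t_0)^{q-1}\le1/8$. On the second, its norm is at most $rH^{1/2-1/p}\le1/8$. Hence $\|g\|_2\le1/4$.

Concavity of $x\mapsto x^{q/2}$ gives, for every real $s$,
$$|\tau+s|^q+|\tau-s|^q\le2(\tau^2+s^2)^{q/2}\le2\tau^q+q\tau^{q-2}s^2.$$
Apply this to each pair of coordinates, and then use concavity of $x\mapsto x^{1/q}$. Since $(p-1)(2-q)=p-2$, we obtain
$$\Delta_\sigma=r(\|w_\sigma\|_q-\|w\|_q)\le r\,t_0^{1-q}k\,\tau^{q-2}\eta^2\lesssim\eta^2\max\{A_1,A_2\},$$
where
$$A_1=rW^{1-q}k^{2-q/2},\qquad A_2=r^{p-1}W^{-1}k^{p/2}.$$

It remains to make $\gamma A_1$ and $\gamma A_2$ small. The second term in $K_p$ gives $\gamma A_1\le c_p^{2-q/2}$. If $W=1/r$, the first term in $K_p$ gives $\gamma A_2\le c_p^{p/2}$. Otherwise $W=d^{1/2-1/p}\ge k^{1/2-1/p}$, and
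$$A_2/A_1=r^{p-2}W^{q-2}k^{(p-q)(1/2-1/p)}\le(rW)^{p-2}\le1.$$
So $\Delta_\sigma\le\eta/8$ when $c_p$ is small. In all three cases, Lemma 10 completes the proof. ∎

## Appendix B: Proofs for Algorithm 1

Call an example a **leave-one-out error** if the classifier trained without it is not astute at it. By exchangeability, the expected robust loss on $n$ examples equals the expected number of such errors among $n+1$ examples, divided by $n+1$.

A sample with only one label has no such errors. We therefore fix a linearly $r$-separable sample $S$ with both labels, and translate it so that all $\|x_j\|_2\le1$. Let $\Gamma=\Gamma(S)>0$, with maximizer $(w,b)$. By homogeneity, $\|w\|_2=1$.

### B.1 Certificates

A **certificate** is a probability vector $\alpha$ together with a vector $g$ such that
$$\|g\|_p\le r,\qquad\langle g,w\rangle=r\|w\|_q,\qquad\sum_j\alpha_jy_j=0,\qquad\sum_j\alpha_jy_jx_j=g+\Gamma w.$$
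Given a certificate, define $\Delta(w')=r\|w'\|_q-\langle g,w'\rangle\ge0$.

**Lemma 11.** *A certificate exists. Every certificate satisfies, for all $(w',b')$,*
$$\sum_j\alpha_jm_j(w',b')=\Gamma\langle w,w'\rangle-\Delta(w').\tag{1}$$
*Moreover:*

1. *$\|g\|_2\le1/2$ and $\Gamma\le1/2$.*
2. *$m_j(w,b)=\Gamma$ whenever $\alpha_j>0$.*
3. *$(w,b)$ is the unique maximizer for every subsample containing the support of $\alpha$. In particular, all leave-one-out errors lie in that support.*

*Proof.* Apply the minimax theorem to $\sum_j\alpha_jy_j(\langle w',x_j\rangle-b')-\langle g,w'\rangle$. It shows that $\Gamma$ is the minimum of $\|\sum_j\alpha_jy_jx_j-g\|_2$ over $\|g\|_p\le r$ and probability vectors with $\sum_j\alpha_jy_j=0$. At a minimizer,
$$\Gamma\le\sum_j\alpha_jm_j(w,b)=\Big\langle w,\sum_j\alpha_jy_jx_j-g\Big\rangle-\big(r\|w\|_q-\langle g,w\rangle\big)\le\Gamma.$$
Equality throughout makes $(\alpha,g)$ a certificate. Identity (1) follows by substitution.

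Each label has total weight $1/2$, so $g+\Gamma w$ is half the difference of two points in the convex hull of the instances. Its norm is at most $1/2$, and $\langle g,w\rangle\ge0$. This proves item 1. Item 2 follows from (1) at $(w,b)$.

For item 3, suppose $\|w'\|_2\le1$ and $m_j(w',b')\ge\Gamma$ on the support of $\alpha$. Then (1) forces $w'=w$ and makes all these scores equal to $\Gamma$. Hence $b'=b$. ∎

### B.2 The case $p=\infty$

We sparsify a certificate, preserving a few coordinates exactly and the others approximately. The tool combines the theorems of Carathéodory and Maurey. Its proof is a deterministic version of an idea used in iterated rounding (see Bansal, 2019).

**Lemma 12.** *Let $Z$ be a matrix whose columns have Euclidean norm at most $1$, and let $k\ge1$ be an integer. Suppose a probability vector $\alpha$ satisfies $h$ linear equations, one of which is $\sum_j\alpha_j=1$. Then some probability vector $\alpha'$ satisfies the same equations, has at most $k+2h$ nonzero entries, and obeys $\|Z(\alpha'-\alpha)\|_2\le2/\sqrt k$.*

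*Proof.* Start with $\alpha'=\alpha$. Call an entry free if it is not a multiple of $1/k$, and define
$$\Psi(\alpha')=\|Z(\alpha'-\alpha)\|_2^2-2\|\alpha'-\alpha\|_2^2.$$

While at least $2h$ entries are free, select $2h$ of them. The directions supported on these entries that preserve the equations include $h$ orthonormal vectors $v$. The sum of $\|Zv\|_2^2$ over them is at most the squared Frobenius norm of the selected columns, which is at most $2h$. So one of them has $\|Zv\|_2^2\le2$.

The function $\Psi$ is concave along this $v$, and is therefore nonincreasing along $v$ or along $-v$. Move in that direction until an entry stops being free.

At termination, fewer than $2h$ entries are free and at most $k$ others are nonzero. No entry has crossed a multiple of $1/k$. Hence $\alpha'\ge0$ and
$$\|\alpha'-\alpha\|_2^2\le\|\alpha'-\alpha\|_\infty\|\alpha'-\alpha\|_1\le2/k.$$
Since $\Psi\le0$, the claim follows. ∎

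*Proof of Theorem 6.* Take a certificate, and let $T=\{l:|g_l|>r/2\}$. Since $\|g\|_2\le1/2$, we have $|T|\le1/r^2$. Since $\langle g,w\rangle=r\|w\|_1$ and $\|g\|_\infty\le r$, the vector $w$ vanishes outside $T$.

Apply Lemma 12 to the columns $y_jx_j$, with $k=\lceil16/r^2\rceil$. Preserve $\sum_j\alpha_j$, $\sum_j\alpha_jy_j$, and the coordinates of $Z\alpha$ in $T$. The vector $g'=g+Z(\alpha'-\alpha)$ agrees with $g$ on $T$. Its other entries have magnitude at most $r/2+r/2$.

Thus $(\alpha',g')$ is a certificate, and its support has size at most $k+2|T|+4\le18/r^2+5$. Both claims follow from item 3 of Lemma 11. ∎

*Proof of Corollary 9.* This is the compression argument of Littlestone and Warmuth (1986). Let $s=\lfloor18/r^2\rfloor+5$. We may assume $n\ge2s$.

The output minimizes the empirical robust loss among linear classifiers. By Theorem 6, it is also the output of Algorithm 1 on a set of at most $s$ indices. There are at most $(n+1)^s$ such sets. For each fixed set, the resulting classifier, when defined, is independent of the remaining examples.

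Apply Hoeffding's inequality to each of these classifiers and to one fixed classifier of nearly optimal loss. A union bound gives the claim. ∎

### B.3 Leave-one-out solutions are far from small subspaces

Now let $p$ be arbitrary. By Carathéodory's theorem, applied to the points $(y_jx_j,y_j)\in\mathbb R^{d+1}$, some certificate has support of size at most $d+2$. So there are at most $d+2$ leave-one-out errors.

Fix a certificate. Let $I$ be the set of leave-one-out errors whose removal leaves both labels. There are at most two other errors.

For $i\in I$, the solution trained without $i$ has $m_i\le0$, and $m_j\ge\Gamma$ for all $j\ne i$. By concavity and continuity, the segment from this solution to $(w,b)$ contains a pair $(w^i,b^i)$ with
$$\|w^i\|_2\le1,\qquad m_i(w^i,b^i)=0,\qquad m_j(w^i,b^i)\ge\Gamma\quad(j\ne i).$$
Adding the scores of two oppositely labeled examples other than $i$ shows that $w^i\neq0$ and $2r\|w^i\|_q\le1$.

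Define $M_{ij}=1-m_j(w^i,b^i)/\Gamma$. Then $M_{ii}=1$, and $M_{ij}\le0$ for $j\ne i$. Identity (1) becomes
$$\sum_{j\ne i}\alpha_j|M_{ij}|+\big(1-\langle w,w^i\rangle\big)+\frac{\Delta(w^i)}{\Gamma}=\alpha_i.\tag{2}$$
All three terms on the left are nonnegative, and we will use each of them.

**Lemma 13.** *Every $i\in I$ has $\alpha_i\ge\Gamma^2/2$. Consequently $|I|\le2/\Gamma^2$.*

*Proof.* By Lemma 11, $\alpha_i>0$. If $\alpha_i=1/2$ we are done. Otherwise, another example $j$ in the support has the same label. Both have score $\Gamma$, so $\langle w,x_j-x_i\rangle=0$. On the other hand, $y_i\langle w^i,x_j-x_i\rangle\ge\Gamma$. Hence $\|w^i-w\|_2\ge\Gamma$, and (2) gives
$$\alpha_i\ge1-\langle w,w^i\rangle\ge\tfrac12\|w^i-w\|_2^2\ge\Gamma^2/2.\qquad∎$$

This proves the first statement of Theorem 7. The next lemma adapts the trace argument for the rank of perturbed identity matrices (see Alon, 2009).

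**Lemma 14.** *Let $J\subseteq I$ satisfy $a<\alpha_i\le2a$ for all $i\in J$. If $V$ is a subspace with $20(\dim V+2)\le|J|$, then some $i\in J$ has $\operatorname{dist}_2(w^i,V)\ge\Gamma/2$.*

*Proof.* Restrict $M$ to $J\times J$. By (2), the off-diagonal entries of each row have total magnitude at most $2$. So $\|M\|_F^2\le5|J|$.

Write $w^i=u^i+\xi^i$ with $u^i\in V$ and $\xi^i\perp V$. Then $M=L+E$, where
$$\Gamma L_{ij}=\Gamma+r\|w^i\|_q+b^iy_j-\langle u^i,y_jx_j\rangle,\qquad\Gamma E_{ij}=-\langle\xi^i,y_jx_j\rangle.$$
The rank of $L$ is at most $\dim V+2\le|J|/20$. The nuclear norm of a product is at most the product of the Frobenius norms, so $\|E\|_*\le|J|\max_i\|\xi^i\|_2/\Gamma$.

Let $\Pi$ be the orthogonal projection onto the column space of $L$. Then
$$|J|=\operatorname{tr}(\Pi M)+\operatorname{tr}\big((\mathrm{Id}-\Pi)E\big)\le\|\Pi\|_F\|M\|_F+\|E\|_*\le\frac{|J|}2+\frac{|J|}{\Gamma}\max_i\|\xi^i\|_2.\qquad∎$$

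### B.4 Curvature

Let $1<q<\infty$ and $u=w/\|w\|_q$. Equality in Hölder's inequality gives $g_l=r\operatorname{sgn}(u_l)|u_l|^{q-1}$.

The Bregman divergence of $|s|^q/q$ satisfies
$$\frac{|s+\xi|^q-|s|^q}{q}-\operatorname{sgn}(s)|s|^{q-1}\xi\ \gtrsim\ \xi^2(|s|+|\xi|)^{q-2},$$
with the right side read as $0$ when $\xi=0$. This is clear for $s=0$, and otherwise reduces by symmetry and scaling to $s=1$. There the ratio of the two sides is continuous and positive, with positive limits as $\xi\to0$ and $\xi\to\pm\infty$.

For $w'\ne0$, put $t=\|w'\|_q$ and $\xi=w'-tu$. Sum the inequality over coordinates with $s=tu_l$. The left sides add up to $t^{q-1}\Delta(w')/r$, so
$$\Delta(w')\gtrsim r\,t^{1-q}\sum_l\xi_l^2\big(t|u_l|+|\xi_l|\big)^{q-2}.\tag{3}$$

For $1\le k\le d$, let $T_k$ index the $k$ entries of $w$ of largest magnitude. Let $V_k$ be the span of $w$ and $\{e_l:l\in T_k\}$.

**Lemma 15.** *Let $2<p<\infty$ and $0<\epsilon\le k^{-1/2}$. Suppose that $\|w'\|_2\le1$, $\|w'\|_q\le1/r$ and $\operatorname{dist}_2(w',V_k)\ge\epsilon$. Then*
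$$\Delta(w')\gtrsim rW^{1-q}k^{1-q/2}\epsilon^2,\tag{4}$$
$$\Delta(w')\gtrsim\min\{r^pk^{p/2-1}\epsilon^2,\ r^q\epsilon^q\}.\tag{5}$$

*Proof.* The two norm bounds give $t\le W$. Let $\mu=\min_{l\in T_k}|u_l|$, and let $\epsilon'\ge\epsilon$ be the Euclidean norm of $\xi$ outside $T_k$. On those coordinates, $t|u_l|+|\xi_l|\le t\mu+\epsilon'$. Since $q<2$ and $x^2(t\mu+x)^{q-2}$ increases with $x$, inequality (3) gives
$$\Delta(w')\gtrsim r\,t^{1-q}\epsilon^2(t\mu+\epsilon)^{q-2}.\tag{6}$$

If $t\mu\le2/\sqrt k$, this implies (4). Otherwise, choose $l\in T_k$ with $|w'_l|\le1/\sqrt k$, which exists because $\|w'\|_2\le1$. Then $|\xi_l|\asymp t|u_l|\ge2/\sqrt k$. This coordinate alone contributes $\gtrsim k^{-q/2}\ge k^{1-q/2}\epsilon^2$ to the sum in (3), and (4) follows again.

For (5), we use the diameter. We have $k(r\mu^{q-1})^2\le\|g\|_2^2\le1$, so $\mu\le(r\sqrt k)^{1-p}$. Substituting in (6) gives
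$$\Delta(w')\gtrsim\min\{r\,t^{-1}(r\sqrt k)^{p-2}\epsilon^2,\ r\,t^{1-q}\epsilon^q\}.$$
Now use $t\le1/r$. ∎

### B.5 Putting it together

*Proof of Theorem 7.* It remains to show that $|I|\lesssim K_p$ for $2<p<\infty$. For $a=2^{-1},2^{-2},\dots$, define the level
$$J_a=\{i\in I:a<\alpha_i\le2a\}.$$
Then $|J_a|\le1/a$. By Lemma 13, only $O(\log(1/\Gamma))$ levels are nonempty. Those with fewer than $80$ elements therefore contribute $O(\log(1/\Gamma))$ in total.

For any other level, put $k=\lfloor|J_a|/80\rfloor\le d$ and $\epsilon=\Gamma/2$. Then $20(\dim V_k+2)\le80k\le|J_a|$, and $\epsilon\le k^{-1/2}$ by Lemma 13. Lemma 14 supplies an $i\in J_a$ such that $w^i$ satisfies the hypotheses of Lemma 15. By (2), it also satisfies $\Delta(w^i)\le2a\Gamma$.

We sum over levels using the following fact. If $|J_a|^\kappa\lesssim aX$ on a collection of levels, where $\kappa>0$ depends only on $p$, then their total size is $\lesssim X^{1/(1+\kappa)}$. To see this, use $|J_a|\le1/a$ when $a\ge X^{-1/(1+\kappa)}$, and the hypothesis otherwise. Both sums are geometric.

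Inequality (4) gives the hypothesis with $\kappa=1-q/2$ and $X=W^{q-1}/(r\Gamma)$. Hence
$$|I|\lesssim\left(\frac{W^{q-1}}{r\Gamma}\right)^{2/(4-q)}+\log\frac1\Gamma.$$

Inequality (5) shows that each level either satisfies the hypothesis with $\kappa=p/2-1$ and $X=r^{-p}/\Gamma$, or has $1/a\lesssim r^{-q}\Gamma^{1-q}$. Hence
$$|I|\lesssim r^{-2}\Gamma^{-2/p}+r^{-q}\Gamma^{1-q}+\log\frac1\Gamma.$$
The middle term is at most the first, since $q\le2$ and $q-1\le2/p$.

In both bounds the logarithm is absorbed by the first term, because $W\ge1$ and $r\le1$. Finally, $\Gamma\ge\gamma$, so $|I|\lesssim K_p$. ∎

## Appendix C: Details for Algorithm 2

*Proof of Theorem 8.* We bound the number of mistakes on any finite sequence drawn from $\mathcal D$. Consider the phase following one restart, with data $\Gamma,w,b,\alpha,g,c$. We first find a good comparator near its starting point, and then count updates.

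**The comparator.** After the last perceptron update of the phase, the list $P$ still has $\Gamma(P)\ge\Gamma/2$. Let $(w^*,b^*)$ be its maximizer. Identity (1), for the certificate computed at the restart, gives $\langle w,w^*\rangle\ge1/2$. Put
$$(\bar w,\bar b)=\frac{(w^*,b^*)}{\langle w,w^*\rangle}.$$
This pair has score at least $\Gamma/2$ on $P$. It also satisfies $\|\bar w\|_2\le2$ and $\bar w-w\perp w$. Applying (1) again gives
$$\Delta(\bar w)\le\Gamma,\qquad\sum_j\alpha_jm_j(\bar w,\bar b)\le\Gamma.$$

Now apply (3) to $\bar w$. Here $q\ge2$, so $t\le2$. Also $\|\xi\|_2\ge\operatorname{dist}_2(\bar w,\mathbb Rw)=\|\bar w-w\|_2$. Therefore
$$\Gamma\gtrsim r\|\xi\|_q^q\ge r\,d^{1-q/2}\|\bar w-w\|_2^q.$$
The offset is small as well:
$$|\langle\bar w,c\rangle-\bar b|=\Big|\sum_j\alpha_jy_jm_j(\bar w,\bar b)\Big|\le\Gamma.$$
Thus $\bar\theta=(\bar w,\ \langle\bar w,c\rangle-\bar b)$ satisfies
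$$\|\bar\theta-(w,0)\|_2^2\lesssim\big(\Gamma d^{q/2-1}/r\big)^{2/q}+\Gamma^2.$$

**Counting updates.** At an update, let $v=y(z-c,1)$. Then $\langle\theta,v\rangle\le0$ and $\langle\bar\theta,v\rangle\ge\Gamma/2$. Since $p\le2$, we have $\|z-x\|_2\le r$, so $\|v\|_2^2\le5$. The update therefore decreases $\|\theta-\bar\theta\|_2^2$ by at least
$$\frac{\Gamma^2}{10}-\frac{5\Gamma^2}{100}=\frac{\Gamma^2}{20}.$$
Counting also the mistake that ends the phase, the phase has $\lesssim d^{2/p-1}r^{-2/q}\Gamma^{-2/p}$ mistakes.

The value of $\Gamma$ at least halves between phases and never falls below $\gamma$. Summing the geometric series, the total number of mistakes is $\lesssim K_p$.

**From mistakes to loss.** We finish with the standard conversion (see Freund and Schapire, 1999). The expected robust loss after $t$ examples is at most the probability of a mistake on example $t+1$. Averaging over $t\in\{0,\dots,n\}$ gives expected robust loss $\lesssim K_p/(n+1)$. ∎
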